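# The Newsvendor Is the Hardest Convex Inventory Problem: Optimal Regret of Sample Average Approximation without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample Average Approximation (SAA) has logarithmic regret in the newsvendor problem when the demand density is bounded below. This is usually explained by strong convexity of the expected cost, which is often unavailable in dynamic inventory systems. We show that it is not needed.

Consider any $H$-stage stochastic program with independent demands whose costs and constraints are jointly convex in decisions and demand. For arbitrary true and estimated demand laws, we prove that the plug-in policy loses at most $5H-4$ times the total loss of $H$ worst-case newsvendor problems. The benchmark is the fully optimal policy, and the bound does not involve the dimension of the state. Fast newsvendor rates therefore carry over to multi-echelon, dual-sourcing, perishable and lost-sales systems with lead times.

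When the stage-$t$ density is at least $\alpha_t$, we determine the minimax rate, including its dependence on the horizon. After a burn-in polynomial in $H$, SAA with $n$ samples per stage loses $O(\sum_t L_t/(\alpha_t n))$, where $L_t$ bounds the range of the marginal cost of demand, and no method does better. A burn-in is necessary for SAA. For dependent demand vectors of dimension $k\ge3$, the best dimension-free rate is $n^{-2/k}$ up to a logarithm.

## 1. Introduction

Much of data-driven inventory theory starts from the newsvendor problem, in the hope that its lessons apply to larger systems. A grocer carries stock of several ages, a retailer has orders in transit, and a manufacturer allocates components across a network. The optimal policy in such a system depends on a high-dimensional state and has no closed form. SAA is still easy to describe: replace each demand law by its empirical version and solve the dynamic program.

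In the newsvendor problem, SAA with $n$ samples loses order $n^{-1/2}$ in general. The loss falls to order $1/(\alpha n)$ under the *$\alpha$-global minimal separation condition*, which asks that the demand density be at least $\alpha$. Lyu, Yuan, Zhou and Zhou (2024) traced this improvement to strong convexity. They proved matching regret bounds for a scalar decision under global and local strong convexity, and asked what happens in multi-echelon, perishable and lost-sales systems.

Strong convexity is hard to use there. It can fail even for the static cost $|x_1+x_2-d|+x_2^4$ with uniform demand. In a network, optimal decisions need not be unique, and a constraint that binds in one period changes the curvature in all earlier periods.

This paper uses a different property of these systems. Demand enters through linear balance constraints, so cost is *jointly convex in the decision and the demand*. We show that this property reduces the statistical analysis of the whole system to that of the newsvendor.

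### 1.1. Our Contributions

**Table 1.** Expected optimality gap with $n$ samples per stage.

| | System | Condition | Gap |
|---|---|---|---|
| Lyu et al. (2024) | Static, scalar decision | $\alpha$-strong convexity | $O(1/(\alpha n))$ |
| Xie et al. (2024), Han et al. (2026) | One product, base-stock policies | Bounded demand | $\tilde O(H/\sqrt n)$ |
| **Theorem 1** | Any convex system | Finite means | $\le(5H-4)\sum_tL_t\,\mathbb E\Delta_t$ |
| **Theorems 2 and 3** | Any convex system | Minimal separation, $n\gtrsim H^3\log H$ | $\Theta\big(\sum_tL_t/(\alpha_tn)\big)$ |
| **Theorem 4** | Any convex system, fixed $H$ | Dependent demands in $[0,1]^k$, $k\ge3$ | $\tilde\Theta(n^{-2/k})$ |

**Contribution I: a reduction to the newsvendor.** Let $\Delta_t$ be the largest loss that a newsvendor, at any critical ratio, suffers from using the estimated stage-$t$ law. Theorem 1 bounds the gap of every convex system by these scalar quantities. It is deterministic, holds for every estimator, and is exact when $H=1$. Over $T$ selling seasons it gives $O(\log T)$ regret under minimal separation and $O(\log^2T)$ regret for all log-concave demands.

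**Contribution II: the minimax rate.** Theorem 2 removes the factor $H$ under minimal separation. With $\Lambda=\sum_tL_t/\alpha_t$, the regret of SAA is $O(\Lambda\log T+\Lambda H\log(3H))$. Theorem 3 shows that $\Omega(\Lambda\log T)$ is unavoidable even for $H$ unrelated newsvendors. Thus coupling the stages costs only a constant factor and a term independent of $T$.

**Contribution III: limits of the reduction.** SAA can be held to the slow rate until $n$ is of order $H/\log H$. The dimension-free $1/n$ rate also fails without independence, and without joint convexity.

### 1.2. Related Works

**SAA for the newsvendor.** Fast rates under density conditions are studied by Lin et al. (2022) and Lyu et al. (2024). Chen and Ma (2024) obtain a spectrum of rates between $n^{-1/2}$ and $n^{-1}$. These results need a condition only near one quantile. Our conditions are global, because a general system may depend on any quantile.

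**Dynamic inventory systems.** Levi et al. (2007), Cheung and Simchi-Levi (2019), Xie et al. (2024) and Qin et al. (2026) study multi-period models at the $n^{-1/2}$ scale. Han et al. (2026) give a deterministic bound for base-stock policies whose leading term is linear in the error of the distribution function. Under minimal separation, our bound is quadratic in that error. Faster rates are known for particular systems and policy classes, for example in Huh and Rusmevichientong (2009) and Zhang et al. (2018).

**Stochastic programming and control.** The closest general results use curvature. Schultz (1994) and Römisch and Schultz (1996) derive strong convexity and stability for two-stage linear recourse from a density bound and a condition on the dual polyhedron. Duan and Wainwright (2024) obtain $1/n$ rates in continuous control under stability and curvature conditions. Milz and Shapiro (2025) prove central limit theorems for multistage SAA values. We know of no earlier fast rate for general convex multistage programs without such conditions.

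**Techniques.** We use the displacement interpolation of McCann (1997). Lemma 2 is a Bernstein condition in the sense of Bartlett and Mendelson (2006), proved in the style of a Landau–Kolmogorov inequality. Replacing one stage's data adapts the stability argument of Bousquet and Elisseeff (2002). As in Besbes and Muharremoglu (2013) and Lyu et al. (2024), the logarithmic lower bound uses the van Trees inequality.

### 1.3. Organization

Section 2 gives the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats extensions, and Section 6 concludes. The E-Companion contains the cited tools and the remaining proofs.

## 2. Problem Formulations

A season has stages $t=0,\dots,H$. The manager first chooses a state $x_0\in X_0$ at cost $c_0(x_0)$. At stage $t\ge1$ she observes a demand $D_t$ in a closed interval $I_t$, chooses $x_t\in X_t$, and pays $c_t(x_{t-1},x_t,D_t)$. Infinite costs encode constraints. Each $X_t$ is a closed convex set of arbitrary finite dimension, and the state may record all current decisions.

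A *model* $\mathbf P=(P_1,\dots,P_H)$ consists of laws on $I_1,\dots,I_H$ with finite means. Demands are independent across stages. Write $Pf=\int f\,dP$. The value functions are $W_{H+1}=0$ and

$$
V_t(x,d)=\min_{y\in X_t}\{c_t(x,y,d)+W_{t+1}(y)\},\qquad W_t(x)=P_tV_t(x,\cdot). \tag{1}
$$

We give stage 0 dummy arguments $x_{-1},D_0$, so that $V_0=W_0=v$ is the optimal expected cost. Note that $V_t$ depends only on $P_{t+1},\dots,P_H$.

**Assumption 1.**

1. *Joint convexity.* Each $c_t$ is nonnegative, lower semicontinuous and jointly convex in all its arguments. The set of feasible $y$ stays bounded when $(x,d)$ stays bounded.
2. *Bounded marginal cost of demand.* There are $h_t,b_t\ge0$ such that, for every model, $v$ is finite and each $V_t(x,\cdot)$ with $x\in X_{t-1}$ is finite with difference quotients in $[-h_t,b_t]$. We put $L_t=h_t+b_t$.

Assumption 1 is in force throughout. By backward induction, the value functions are convex and lower semicontinuous, and the minima in (1) are attained.

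A policy chooses each $x_t$ as a Borel function of $D_1,\dots,D_t$. Let $J(\pi;\mathbf P)$ be its expected cost, and put

$$
\operatorname{Gap}(\pi;\mathbf P)=J(\pi;\mathbf P)-v .
$$

Hats denote quantities of a second model $\hat{\mathbf P}$. A *plug-in policy* for $\hat{\mathbf P}$ uses any Borel selection of minimizers in the recursion (1) for $\hat{\mathbf P}$. It is defined at every demand value, sampled or not.

The SAA policy $\hat\pi_n$ is a plug-in policy for the empirical laws of $n$ independent, fully observed seasons, selected measurably in the data. Its regret over $T$ seasons is

$$
\mathcal R(T)=\sum_{n=1}^T\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P).
$$

We use $\mathbb E$ for expectation over the data, $E_{\mathbf P}$ for expectation over a fresh season, and $C$ for absolute constants.

### 2.1. Representative Inventory Examples

Several independent demands in one period can be revealed in consecutive stages and stored in the state. Orders may be capped at any finite level, and the cap never enters the bounds. To verify Assumption 1.2, it suffices to adapt an optimal continuation for demand $d$ to demand $d'$ at extra cost at most $b_t(d'-d)^++h_t(d-d')^+$. Below, $h$ and $b$ are the unit holding and shortage costs.

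- **Backlogging networks.** These include serial, assembly, distribution and dual-sourcing systems with lead times, order capacities and convex ordering costs, where customers are served at terminal nodes. Keeping all shipments unchanged gives $L_t\le(h+b)H$.
- **Lost sales with lead times.** Treat sales as a decision bounded by stock and by demand, which makes the constraints linear (Zipkin 2008). Extra demand can be lost, and an unsold unit can be set aside until the season ends. Hence $L_t\le b+hH$ for every lead time.
- **Perishable inventory.** Let the lifetime be $m$, let the outdating cost be $o$, and treat the issues from each age class as decisions. A unit set aside expires within $m$ periods, so $L_t\le b+mh+o$.

### 2.2. Newsvendor Discrepancy and Minimal Separation

Let $P$ have distribution function $F$ and quantile function $Q(u)=\inf\{y:F(y)\ge u\}$. For $\rho\in(0,1)$, the newsvendor cost $E[(1-\rho)(z-D)^++\rho(D-z)^+]$ is minimized exactly when $F(z-)\le\rho\le F(z)$. Its excess over the minimum is

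$$
\ell_\rho(z;P)=\int_{Q(\rho)}^z(F(y)-\rho)\,dy=\int_0^\rho(Q(u)-z)^+du+\int_\rho^1(z-Q(u))^+du. \tag{2}
$$

**Definition 1.** The *newsvendor discrepancy* is

$$
\Delta(P,\hat P)=\sup\{\ell_\rho(z;P):0<\rho<1,\ \hat F(z-)\le\rho\le\hat F(z)\}.
$$

**Definition 2.** For $\zeta\ge0$, the law $P$ is *$(\alpha,\zeta)$-separated* if $F(y')-F(y)\ge(\alpha(y'-y))^{\zeta+1}$ for all $y<y'$ in the convex hull of its support. When $\zeta=0$ we say *$\alpha$-separated*.

The case $\zeta=0$ is the global minimal separation condition. Atoms are allowed, and the density needs no upper bound.

## 3. Upper Bound of SAA Method

**Theorem 1.** For any two models and any plug-in policy $\hat\pi$ for $\hat{\mathbf P}$,

$$
\operatorname{Gap}(\hat\pi;\mathbf P)\le(5H-4)\sum_{t=1}^HL_t\,\Delta(P_t,\hat P_t).
$$

**Remark 1 (Tightness).** By Definition 1, a system of $H$ unrelated newsvendors can have a gap arbitrarily close to $\sum_tL_t\Delta(P_t,\hat P_t)$. So for every pair of models, Theorem 1 determines the worst gap over all convex systems within the factor $5H-4$. For $H=1$ the newsvendor is exactly the worst case, in any decision dimension.

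**Corollary 1.** For every $n\ge1$:

(a) If each $P_t$ is $(\alpha_t,\zeta)$-separated, then

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le(5H-4)\,n^{-\frac{\zeta+2}{2\zeta+2}}\sum_t\frac{L_t}{\alpha_t}.
$$

(b) If each $P_t$ has a density with $F_t'\ge\kappa_tF_t(1-F_t)$, then

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le(5H-4)\,\frac{1+\ln2n}{n}\sum_t\frac{L_t}{\kappa_t}.
$$

Part (a) extends the exponents of Chen and Ma (2024) to all convex systems. Part (b) covers every log-concave density, including the normal and the exponential. Indeed, $F'\circ Q$ is then concave (Bobkov 1996), so one can take $\kappa=2F'(Q(1/2))$. The proof is in Section EC.2.

**Theorem 2.** Suppose each $P_t$ is $\alpha_t$-separated, and let $\Lambda=\sum_tL_t/\alpha_t$. For all $n\ge n_0:=H\lceil H^2\ln(3H)\rceil$,

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le\frac{C\Lambda}{n}.
$$

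For all $T\ge1$,

$$
\mathcal R(T)\le C\Lambda\ln T+C\Lambda H\ln(3H).
$$

### 3.1. Main Idea of Regret Analysis: Two Interpolations

There are two natural paths from $\hat P_t$ to $P_t$. Along *mixtures* the optimal cost is concave, because it is a minimum of linear functions. Along *averages of quantile functions* it is convex, by joint convexity.

On convex test functions, the two paths differ by at most the newsvendor discrepancy. The optimal cost is therefore nearly affine in each stage's law. Convexity then forces the errors of different stages to be nearly additive. We never need to show that the plug-in decisions are close to the optimal ones.

Both proofs use the following identity. Along any policy, define the excess

$$
A_t=c_t(x_{t-1},x_t,D_t)+\hat W_{t+1}(x_t)-\hat V_t(x_{t-1},D_t)\ge0 .
$$

The total cost telescopes to $\hat v+\sum_{t\ge0}A_t+\sum_{t\ge1}[\hat V_t(x_{t-1},D_t)-\hat W_t(x_{t-1})]$. Hence

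$$
J(\pi;\mathbf P)=\hat v+\sum_{t=0}^HE_{\mathbf P}A_t+\sum_{t=1}^HE_{\mathbf P}\big[(P_t-\hat P_t)\hat V_t(x_{t-1},\cdot)\big]. \tag{3}
$$

Each bracket in the telescoped sum is bounded in absolute value by a constant times $1+|D_t|$. So every plug-in policy has finite expected cost under every model. Along a policy of finite expected cost, the excesses and value functions are then integrable.

### 3.2. Proof of Theorem 1

For $U$ uniform on $(0,1)$, put $D=Q(U)$ and $\hat D=\hat Q(U)$.

**Lemma 1.** Let $f$ be convex, with difference quotients in an interval of length $L$. With $\delta=L\Delta(P,\hat P)$, for all $\lambda\in[0,1]$,

$$
Ef\big((1-\lambda)\hat D+\lambda D\big)\ge(1-\lambda)\hat Pf+\lambda Pf-\lambda\delta. \tag{4}
$$

*Proof.* The measure $\mu=f''$ has mass at most $L$. Let $S$ be the open segment between $D$ and $\hat D$. Representing $f$ by the hinges $(\cdot-z)^+$ gives

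$$
(1-\lambda)f(\hat D)+\lambda f(D)-f\big((1-\lambda)\hat D+\lambda D\big)=\int_S\min\{(1-\lambda)|\hat D-z|,\ \lambda|D-z|\}\,\mu(dz).
$$

It therefore suffices to show that $E[|D-z|;z\in S]\le\Delta$ for each $z$.

Put $\rho=\hat F(z)$. Since $\hat D\le z$ exactly when $U\le\rho$,

$$
E[|D-z|;z\in S]\le\int_0^\rho(Q-z)^+du+\int_\rho^1(z-Q)^+du .
$$

If $0<\rho<1$, the right side is $\ell_\rho(z;P)\le\Delta$. If $\rho=1$, then $\hat Q(\rho')\le z$ for all $\rho'<1$. So $\int_0^{\rho'}(Q-z)^+du\le\ell_{\rho'}(\hat Q(\rho');P)\le\Delta$, and we let $\rho'\uparrow1$. The case $\rho=0$ is symmetric. ∎

*Proof of Theorem 1.* Put $\delta_t=L_t\Delta(P_t,\hat P_t)$. For $\theta\in[0,1]^H$, consider the model whose stage-$t$ demand has the law of $(1-\theta_t)\hat Q_t(U)+\theta_tQ_t(U)$. Denote its values by $V_r^\theta$, $W_r^\theta$ and $v^\theta$. Thus $\theta=0$ is the estimated model and $\theta=\mathbf 1$ is the true one. Let $e_t$ be the $t$-th unit vector.

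**Step 1: values are convex, and nearly affine in each coordinate.** The function $W_r^\theta(x)$ is jointly convex in $(x,\theta)$. This follows by backward induction, since partial minimization, affine substitution and expectation preserve convexity.

Fix $r$, $x$ and all coordinates of $\theta$ except $\theta_t=\lambda$. Write $w(\lambda)=W_r^\theta(x)$. We claim that

$$
w(\lambda)\ge(1-\lambda)w(0)+\lambda w(1)-\lambda\delta_t. \tag{5}
$$

For $r>t$, the function $w$ is constant. For $r=t$, this is Lemma 1, because $V_t^\theta$ does not depend on $\theta_t$. For $r<t$, assume (5) for $W_{r+1}^\theta(y)$ at every $y$. Add $c_r(x,y,d)$, minimize over $y$, and integrate over $d$. The minimum of a convex combination is at least the same combination of the minima, so (5) holds for $W_r^\theta$.

**Step 2: two stages interact weakly.** Let $G(a,a')$ denote $W_r^\theta(x)$ as a function of two distinct coordinates $\theta_s=a$ and $\theta_t=a'$. Apply (5) in each coordinate. It shows that $G(\frac12,\frac12)$ is at least the average of the four corner values minus $(\delta_s+\delta_t)/2$. By convexity, $G(\frac12,\frac12)$ is at most the average over either pair of opposite corners. Therefore

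$$
|G(1,1)-G(1,0)-G(0,1)+G(0,0)|\le2(\delta_s+\delta_t). \tag{6}
$$

**Step 3: correcting one stage leaves a plug-in decision nearly optimal.** Fix $r<t$ and $(x,d)$, and put $\Phi(y,\lambda)=c_r(x,y,d)+W_{r+1}^{\lambda e_t}(y)$. Let $\hat y$ minimize $\Phi(\cdot,0)$, let $y^*$ minimize $\Phi(\cdot,1)$, and put $y_\lambda=(1-\lambda)\hat y+\lambda y^*$. Joint convexity and (5) give

$$
(1-\lambda)\Phi(\hat y,0)+\lambda\Phi(y^*,1)\ge\Phi(y_\lambda,\lambda)\ge(1-\lambda)\Phi(y_\lambda,0)+\lambda\Phi(y_\lambda,1)-\lambda\delta_t .
$$

Since $\Phi(y_\lambda,0)\ge\Phi(\hat y,0)$, we get $\Phi(y_\lambda,1)\le\Phi(y^*,1)+\delta_t$ for all $\lambda\in(0,1)$. Letting $\lambda\downarrow0$ and using lower semicontinuity,

$$
c_r(x,\hat y,d)+W_{r+1}^{e_t}(\hat y)\le V_r^{e_t}(x,d)+\delta_t. \tag{7}
$$

**Step 4: summing along the true trajectory.** Let $(\hat x_r)$ be the states of $\hat\pi$ under the true demands. Put $\psi_r^t=W_r^{e_t}-W_r^0$. The excesses of $\hat\pi$ vanish, so (3) reads

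$$
J(\hat\pi;\mathbf P)=v^0+\sum_tE_{\mathbf P}\,\psi_t^t(\hat x_{t-1}).
$$

For $0\le r<t$, subtract the Bellman equation of the estimated model from (7):

$$
\psi_{r+1}^t(\hat x_r)\le V_r^{e_t}(\hat x_{r-1},D_r)-V_r^0(\hat x_{r-1},D_r)+\delta_t .
$$

For $r=0$, the difference on the right is $v^{e_t}-v^0$. For $r\ge1$, its integral over $D_r\sim P_r$ is $W_r^{e_r+e_t}(\hat x_{r-1})-W_r^{e_r}(\hat x_{r-1})$. By (6), this is at most $\psi_r^t(\hat x_{r-1})+2(\delta_r+\delta_t)$. Iterating over $r$,

$$
E_{\mathbf P}\,\psi_t^t(\hat x_{t-1})\le v^{e_t}-v^0+t\delta_t+2\sum_{1\le r<t}(\delta_r+\delta_t).
$$

Now switch coordinates $1,\dots,t-1$ from 0 to 1, one at a time. By (6),

$$
v^{e_t}-v^0\le v^{e_1+\dots+e_t}-v^{e_1+\dots+e_{t-1}}+2\sum_{1\le r<t}(\delta_r+\delta_t).
$$

Sum the last two displays over $t$, and use $\sum_{r<t}(\delta_r+\delta_t)=(H-1)\sum_t\delta_t$ for the sum over all pairs. This gives $J(\hat\pi;\mathbf P)\le v^{\mathbf 1}+(H+4(H-1))\sum_t\delta_t$. ∎

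### 3.3. Proof of Theorem 2

The proof has three ingredients. Lemma 2 shows that two states with a small Jensen gap have similar costs as functions of demand. Lemma 3 bounds the Jensen gap along trajectories. Lemma 4 supplies a law that is close to the true law in likelihood ratio and much closer to the empirical law in distribution function.

**Lemma 2.** Let $V(x,d)$ be jointly convex, with difference quotients in $d$ lying in $[-h,b]$, and put $L=h+b$. For two states $x,x'$ put

$$
f_0=V(x,\cdot),\quad f_1=V(x',\cdot),\quad g=V\big(\tfrac{x+x'}2,\cdot\big),\quad\gamma=f_0+f_1-2g\ge0.
$$

Let $P$ be $\alpha$-separated, let $\hat P$ be concentrated on the support of $P$, and put $\sigma=\|F-\hat F\|_\infty\sqrt{L/\alpha}$. Then

$$
|(P-\hat P)(f_0-f_1)|\le3\sigma\sqrt{P\gamma},\qquad|(P-\hat P)\gamma|\le3\sigma\sqrt{P\gamma}.
$$

*Proof.* Extend $V$ to all real $d$ by $\inf_{d'}\{V(x,d')+b(d-d')^++h(d'-d)^+\}$. This preserves joint convexity and the slope bounds.

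For $s>0$ put $S_i(d)=f_i(d+s)+f_i(d-s)-2f_i(d)\ge0$. Then $\int_{\mathbb R}S_i\le Ls^2$. Wherever $f_0$, $f_1$ and $g$ are differentiable,

$$
f_i(d\pm s)\le f_i(d)\pm sf_i'(d)+S_i(d),\qquad g(d\pm s)\ge g(d)\pm sg'(d).
$$

Joint convexity gives $2g(d)\le f_0(d\pm s)+f_1(d\mp s)$ and $\gamma(d\pm s)\ge0$. Substituting the bounds above yields

$$
s\max\{|f_0'-f_1'|,|\gamma'|\}\le\gamma+S_0+S_1\quad\text{almost everywhere.}
$$

The support of $P$ is an interval, on which $\int\gamma\le P\gamma/\alpha$. So both $f_0-f_1$ and $\gamma$ have total variation there at most

$$
\inf_{s>0}\Big\{\frac{P\gamma}{\alpha s}+2Ls\Big\}\le3\sqrt{L\,P\gamma/\alpha}.
$$

Integration by parts finishes the proof. ∎

For two policies driven by the same demands, let $\gamma_t$ denote the function $\gamma$ built from $\hat V_t$ and their states $x_{t-1},x'_{t-1}$.

**Lemma 3.** (a) If $\hat{\mathbf P}=\mathbf P$, any two policies of finite expected cost satisfy

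$$
E_{\mathbf P}P_t\gamma_t\le\operatorname{Gap}(\pi;\mathbf P)+\operatorname{Gap}(\pi';\mathbf P).
$$

(b) Suppose that for each $t$ either $\hat P_t=P_t$, in which case put $\sigma_t=0$, or $(P_t,\hat P_t)$ satisfies the hypotheses of Lemma 2 with parameter $\sigma_t$. Then every plug-in policy for $\hat{\mathbf P}$ satisfies $\operatorname{Gap}(\hat\pi;\mathbf P)\le9(\sum_t\sigma_t)^2$.

*Proof.* Let $\bar x_t$ be the midpoint of the two states. By the Bellman equation and convexity of $c_t$,

$$
2\hat V_t(\bar x_{t-1},D_t)\le c_t(x_{t-1},x_t,D_t)+c_t(x'_{t-1},x'_t,D_t)+2\hat W_{t+1}(\bar x_t).
$$

This rearranges to $\hat P_{t+1}\gamma_{t+1}\le\gamma_t(D_t)+A_t+A_t'$, where $\gamma_0=0$. With $\Gamma_t=E_{\mathbf P}P_t\gamma_t$, it follows that

$$
\Gamma_t\le\sum_{r<t}E_{\mathbf P}(A_r+A_r')+\sum_{1\le r\le t}E_{\mathbf P}(P_r-\hat P_r)\gamma_r. \tag{8}
$$

Part (a) follows from (3) and (8).

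For (b), take $\pi=\hat\pi$ and let $\pi'$ be optimal for $\mathbf P$. Put $B=\sum_tE_{\mathbf P}A_t'$, $\Gamma=\max_t\Gamma_t$ and $\Sigma=\sum_t\sigma_t$. Subtract the two instances of (3), then apply Lemma 2 and Jensen's inequality:

$$
\operatorname{Gap}(\hat\pi;\mathbf P)+B\le3\Sigma\sqrt\Gamma.
$$

In the same way, (8) gives $\Gamma\le B+3\Sigma\sqrt\Gamma$. Adding the two inequalities, $\operatorname{Gap}(\hat\pi;\mathbf P)\le6\Sigma\sqrt\Gamma-\Gamma\le9\Sigma^2$. ∎

**Lemma 4.** Let $G_n$ be the empirical distribution function of $n\ge n_0$ independent uniform variables on $(0,1)$. There is a probability density $p$, determined by this sample, such that $\frac12\le p\le2$ and

$$
\mathbb E\int_0^1\frac{du}{p(u)}\le1+\frac2H,\qquad\mathbb E\,\eta^2\le\frac C{H^2n},\qquad\text{where }\eta=\sup_u\Big|\int_0^up-G_n(u)\Big|.
$$

The density is a histogram; see Section EC.2.

*Proof of Theorem 2.* Put $\sigma_t=\|F_t-\hat F_t\|_\infty\sqrt{L_t/\alpha_t}$. By Lemma EC.1, $\mathbb E\sigma_t^2\le L_t/(\alpha_tn)$.

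**Step 1: removing one stage's data.** Let $\pi^*$ be optimal for $\mathbf P$. The samples of different stages are independent, so $\mathbb E\hat v\le\mathbb EJ(\pi^*;\hat{\mathbf P})=v$. By (3),

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le\sum_t\mathbb E\,E_{\mathbf P}\big[(P_t-\hat P_t)\hat V_t(\hat x_{t-1},\cdot)\big].
$$

Let $\pi^t$ be a plug-in policy for the model obtained from $\hat{\mathbf P}$ by restoring $P_t$. Select it without using the stage-$t$ sample, and denote its states by $x_r^t$. Neither $\pi^t$ nor $\hat V_t$ depends on that sample. Hence $(P_t-\hat P_t)\hat V_t(x^t_{t-1},\cdot)$ has mean zero.

Subtract this term and apply Lemma 2, with $\gamma_t$ built from the pair $(\hat\pi_n,\pi^t)$:

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le3\sum_t\mathbb E\Big[\sigma_t\,E_{\mathbf P}\sqrt{P_t\gamma_t}\Big]. \tag{9}
$$

**Step 2: changing the earlier demand laws.** Write the stage-$r$ sample as the image under $Q_r$ of a uniform sample, and take $p_r,\eta_r$ from Lemma 4. Let $P_r'$ be the image of the density $p_r$ under $Q_r$. Then $P_r/2\le P_r'\le2P_r$. So $P_r'$ is $(\alpha_r/2)$-separated and has the same support as $P_r$. Also $\|F_r'-\hat F_r\|_\infty\le\eta_r$.

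Fix the data and consider the hybrid model

$$
\mathbf M_t=(P_1',\dots,P_{t-1}',P_t,\hat P_{t+1},\dots,\hat P_H).
$$

The quantity $P_t\gamma_t$ is a function of $D_1,\dots,D_{t-1}$. Cauchy–Schwarz in the uniform variables gives

$$
E_{\mathbf P}\sqrt{P_t\gamma_t}\le\sqrt{\Psi_t\;E_{\mathbf M_t}P_t\gamma_t},\qquad\Psi_t=\prod_{r<t}\int_0^1\frac{du}{p_r(u)}.
$$

The stage-$t$ value function of $\mathbf M_t$ is $\hat V_t$. We may therefore apply Lemma 3(a) in the model $\mathbf M_t$. Then apply Lemma 3(b) to each of the two policies, with $\mathbf M_t$ as the true model:

$$
E_{\mathbf M_t}P_t\gamma_t\le\operatorname{Gap}(\hat\pi_n;\mathbf M_t)+\operatorname{Gap}(\pi^t;\mathbf M_t)\le18(\sigma_t+\tau_t)^2,
$$

where $\tau_t=\sum_{r<t}\eta_r\sqrt{2L_r/\alpha_r}$.

**Step 3: averaging over the data.** The pair $(\Psi_t,\tau_t)$ is independent of $\sigma_t$. By Lemma 4 and Cauchy–Schwarz,

$$
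\mathbb E\Psi_t\le(1+2/H)^H\le e^2,\qquad\mathbb E\tau_t^2\le\frac{C\Lambda}{Hn},\qquad\sum_t\mathbb E\sigma_t\le\sqrt{\frac{H\Lambda}n}.
$$

Substituting into (9),

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le13e\sum_t\Big(\mathbb E\sigma_t^2+\mathbb E\sigma_t\sqrt{\mathbb E\tau_t^2}\Big)\le\frac{C\Lambda}n .
$$

For the regret bound, use this estimate for $n\ge n_0$ and Corollary 1(a) with $\zeta=0$ for $n<n_0$. The early seasons contribute at most $5H\Lambda(1+\ln n_0)\le C\Lambda H\ln(3H)$. ∎

## 4. Lower Bound

Lyu et al. (2024) prove an $\Omega(\log T/\alpha)$ bound for one newsvendor. We need a Bayesian version that holds for each $n$ and adds over stages. Letting the support scale with $1/\alpha$ permits a short construction.

**Theorem 3.** For all $H$ and all $L_t,\alpha_t>0$, there are a system satisfying Assumption 1 and a prior on models with $\alpha_t$-separated laws with the following property. Every rule that uses $n$ seasons of data has average gap at least $\Lambda/(128(n+40))$. Consequently, every learning policy has worst-case regret at least $\frac\Lambda{128}\ln(1+T/41)$.

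*Proof.* Take $X_{t-1}=I_t=[0,1/(2\alpha_t)]$, $X_H=\{0\}$, $c_0=0$ and $c_t=\frac{L_t}2|x_{t-1}-d|$. Let $D_t=Y_t/(2\alpha_t)$, where $Y_t$ has density

$$
1+\vartheta_t\ \text{ on }[0,\tfrac14],\qquad1\ \text{ on }(\tfrac14,\tfrac34),\qquad1-\vartheta_t\ \text{ on }[\tfrac34,1].
$$

Draw the $\vartheta_t$ independently from the density $2\cos^2(\pi\vartheta)$ on $[-\frac12,\frac12]$. Each $D_t$ is $\alpha_t$-separated.

The median of $Y_t$ is $m_t=\frac12-\vartheta_t/4$. The function $y\mapsto E|y-Y_t|$ has second derivative at least 1 on $[0,1]$. So the order $y/(2\alpha_t)$ loses at least $\frac{L_t}{8\alpha_t}(y-m_t)^2$.

One observation has Fisher information $1/(2(1-\vartheta_t^2))\le1$, and the prior has information $4\pi^2<40$. Demands of other stages are independent of $\vartheta_t$ and of the stage-$t$ sample. Lemma EC.2 therefore gives $\mathbb E(y-m_t)^2\ge1/(16(n+40))$. Sum over $t$, and then over $n$. ∎

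The next result shows that Theorem 2 cannot hold for all $n$.

**Proposition 1.** If $n\ge64$ and $H\ge10^4n\ln n$, there is a system with $L_t=16$ and demands uniform on $[-1,1]$ for which

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\ge\frac H{8\sqrt n}.
$$

Thus the burn-in of SAA is at least of order $H/\log H$. Since $\mathbb E\Delta\le2/n$ in this example, the factor $5H-4$ in Theorem 1 cannot be reduced below order $\sqrt{H/\log H}$. The proof is in Section EC.3.

## 5. Extension and Discussion

### 5.1. Dependent Demands

Suppose each stage reveals a vector $D_t\in[0,1]^k$ whose coordinates may be dependent, with joint density between $1/2$ and $3/2$. Replace the slope condition in Assumption 1.2 by the requirement that $V_t(x,\cdot)$ be $L$-Lipschitz. SAA now uses the empirical law of each vector.

**Theorem 4.** Let $k\ge3$ and $n\ge2$. Every such system satisfies

$$
\mathbb E\operatorname{Gap}(\hat\pi_n;\mathbf P)\le C_kH^2L\,(\ln n/n)^{2/k}.
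$$

Conversely, for each $n$ there is a one-stage system on which every rule has worst-case expected gap at least $c_kLn^{-2/k}$. The positive constants $c_k,C_k$ depend only on $k$.

The proof is in Section EC.3. For $k=2$, the same argument gives the upper rate $(\ln n)^{3/2}/n$. So the dimension-free rate is governed by the number of dependent demands. The exponent $2/k$ also appears in the estimation of optimal transport maps (Hütter and Rigollet 2021), whose semi-dual problem is jointly convex.

### 5.2. Pooled Data and Discounting

Theorem 1 and Lemma 3 are deterministic, so the stage estimates may be dependent. If all stages share one $\alpha$-separated law, pooling the $nH$ observations gives an expected gap of at most $5\Lambda/n$, with no burn-in.

If costs are also discounted, so that $L_t\le L\beta^{t-1}$ with $\beta<1$, then Lemma 3(b) bounds the expected gap from $N$ pooled observations by

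$$
\frac{9L}{\alpha N(1-\sqrt\beta)^2},
$$

uniformly in $H$.

### 5.3. Joint Convexity Is Needed

The cost $1+xd$ on $[-1,1]^2$ is convex in each variable separately. The densities $\frac12(1\pm d/(2\sqrt n))$ are $\frac14$-separated and have means $\pm1/(6\sqrt n)$, so their optimal decisions are opposite. Their $n$-fold products have bounded Kullback–Leibler divergence. The standard two-point argument then forces a gap of order $n^{-1/2}$. Random prices are therefore outside the scope of the reduction.

## 6. Conclusion

In a convex inventory system with independent demands, estimation error costs at most $5H-4$ times what it costs $H$ worst-case newsvendors. Under minimal separation, SAA is minimax rate optimal after a burn-in, without strong convexity and in any state dimension.

Three questions remain open here. The best factor in Theorem 1 lies between orders $\sqrt{H/\log H}$ and $H$. The burn-in lies between orders $H/\log H$ and $H^3\log H$. Finally, our bounds concern observed demand with finite seasons or discounting. They do not cover censoring or one uninterrupted run under the average-cost criterion.

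## References

- Bartlett PL, Mendelson S (2006) Empirical minimization. *Probab. Theory Related Fields* 135.
- Besbes O, Muharremoglu A (2013) On implications of demand censoring in the newsvendor problem. *Management Sci.* 59.
- Bobkov SG (1996) Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24.
- Bousquet O, Elisseeff A (2002) Stability and generalization. *J. Mach. Learn. Res.* 2.
- Chen Z, Ma W (2024) Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. Preprint.
- Cheung WC, Simchi-Levi D (2019) Sampling-based approximation schemes for capacitated stochastic inventory control models. *Math. Oper. Res.* 44.
- Duan Y, Wainwright MJ (2024) Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233.
- García Trillos N, Slepčev D (2015) On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67.
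- Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Han Y, Fan X, Zhang J, Zhou Z (2026) Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.
- Huh WT, Rusmevichientong P (2009) A nonparametric asymptotic analysis of inventory planning with censored demand. *Math. Oper. Res.* 34.
- Hütter JC, Rigollet P (2021) Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
- Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32.
- Lin M, Huh WT, Krishnan H, Uichanco J (2022) Data-driven newsvendor problem: Performance of the sample average approximation. *Oper. Res.* 70.
- Lyu J, Yuan S, Zhou B, Zhou Y (2024) Regret optimality of sample average approximation for data-driven newsvendor problems: A general optimization perspective. arXiv:2407.04900.
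- Massart P (1990) The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- McCann RJ (1997) A convexity principle for interacting gases. *Adv. Math.* 128.
- Milz J, Shapiro A (2025) Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942.
- Qin H, Simchi-Levi D, Zhu R (2026) Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.
- Römisch W, Schultz R (1996) Lipschitz stability for stochastic programs with complete recourse. *SIAM J. Optim.* 6.
- Schultz R (1994) Strong convexity in stochastic programs with complete recourse. *J. Comput. Appl. Math.* 56.
- Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. Preprint.
- Zhang H, Chao X, Shi C (2018) Perishable inventory systems: Convexity results for base-stock policies and learning algorithms under censored demand. *Oper. Res.* 66.
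- Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56.

# E-Companion

## EC.1. Some Useful Technical Lemmas

**Lemma EC.1 (Massart 1990).** The empirical distribution function of $n$ independent samples satisfies $\mathbb P(\|F-\hat F\|_\infty>s)\le2e^{-2ns^2}$. In particular, $\mathbb E\|F-\hat F\|_\infty^2\le1/n$.

**Lemma EC.2 (van Trees inequality; Gill and Levit 1995).** Let the likelihood be absolutely continuous in $\vartheta$, with a mean-zero score and Fisher information $I(\vartheta)$. Let $q$ be an absolutely continuous prior density on a compact interval that vanishes at the endpoints. For absolutely continuous $m$, every estimator based on $n$ independent samples satisfies

$$
\mathbb E(\hat m-m(\vartheta))^2\ge\frac{(\mathbb Em'(\vartheta))^2}{n\,\mathbb EI(\vartheta)+\int(q')^2/q}.
$$

**Lemma EC.3 (García Trillos and Slepčev 2015, Theorem 1.1).** Let $P$ have density between $1/2$ and $3/2$ on $[0,1]^k$, with $k\ge3$. Outside an event of probability $O(n^{-2})$, the law $P$ and its empirical law admit a coupling with $\|D-\hat D\|\le C_k(\ln n/n)^{1/k}$ almost surely. For $k=2$ the bound is $C(\ln n)^{3/4}n^{-1/2}$.

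## EC.2. Omitted Proofs in Section 3

*Proof of Corollary 1.* By Theorem 1 it suffices to bound $\mathbb E\Delta$ for one stage. Let $\hat F(z-)\le\rho\le\hat F(z)$ with $0<\rho<1$, and put $q=Q(\rho)$. The point $z$ lies between the smallest and largest samples.

(a) Put $\epsilon=\|F-\hat F\|_\infty$, and suppose $z>q$. For $q\le y<z$ we have $\hat F(y)\le\rho\le F(q)$. Hence

$$
(\alpha(y-q))^{\zeta+1}\le F(y)-\rho\le\epsilon.
$$

If $z<q$, then for $z\le y<q$ we have $F(y)<\rho\le\hat F(z)$. So both $\rho-F(y)$ and $F(y)-F(z)$ are at most $\epsilon$.

In both cases $|z-q|\le\epsilon^{1/(\zeta+1)}/\alpha$, and (2) gives $\Delta\le\epsilon^{(\zeta+2)/(\zeta+1)}/\alpha$. Apply Lemma EC.1 and Jensen's inequality.

(b) Let $\operatorname{kl}$ be the Bernoulli relative entropy. By (2) and the density condition,

$$
\kappa\,\ell_\rho(z;P)\le\int_\rho^{F(z)}\frac{u-\rho}{u(1-u)}\,du=\operatorname{kl}(\rho,F(z)).
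$$

Let $U_{(1)}<\dots<U_{(n)}$ be the values of $F$ at the ordered samples.

- If $F(z)>\rho$, put $i=\lfloor n\rho\rfloor$. Then $i/n\le\rho<F(z)\le U_{(i+1)}$, so $\operatorname{kl}(\rho,F(z))\le\operatorname{kl}(i/n,U_{(i+1)})$.
- If $F(z)<\rho$, put $j=\lceil n\rho\rceil$. Then $U_{(j)}\le F(z)<\rho\le j/n$, so $\operatorname{kl}(\rho,F(z))\le\operatorname{kl}(j/n,U_{(j)})$.

For $u\ge i/n$, the binomial Chernoff bound gives $\mathbb P(U_{(i+1)}>u)\le e^{-n\operatorname{kl}(i/n,u)}$. The lower tail is symmetric. A union bound over the $2n$ cases gives $\mathbb P(\kappa\Delta>s)\le2ne^{-ns}$. Integrating, $\kappa\,\mathbb E\Delta\le(1+\ln2n)/n$. ∎

*Proof of Lemma 4.* Put $K=\lceil H^2\ln(3H)\rceil\le3H^3$ and $m=n/K\ge H$. Split $(0,1)$ into $K$ equal cells, with sample counts $N_j$. Call the sample *good* if $m/2\le N_j\le2m$ for all $j$. On a good sample let $p=N_j/m$ on cell $j$. Otherwise let $p\equiv1$.

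Since $p\ge\frac12$,

$$
\int\frac1p=1+\int\frac{(p-1)^2}p\le1+\frac2K\sum_j\Big(\frac{N_j}m-1\Big)^2 .
$$

The right side has mean at most $1+2/m\le1+2/H$.

Condition on good counts. The two distribution functions agree at the cell endpoints, and the samples within each cell are uniform. By Lemma EC.1, the squared maximal difference in cell $j$ exceeds $s$ with probability at most $2e^{-2n^2s/N_j}\le2e^{-nKs}$. A union bound and integration show that the conditional mean of $\eta^2$ is at most

$$
\frac{1+\ln2K}{nK}\le\frac4{H^2n}.
$$

By Chernoff's bound, the sample fails to be good with probability at most $2Ke^{-m/8}$. Multiplied by $H^2n$, this is at most $18m^9e^{-m/8}\le C$. Since $\eta\le1$, the proof is complete. ∎

## EC.3. Omitted Proofs in Sections 4 and 5

*Proof of Proposition 1.* At stage 0 choose $(y,z)\in[-1,1]^H\times[0,4H]$. Later stages only record the demands $D=(D_1,\dots,D_H)$. The final cost is

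$$
(\|D-y\|^2-z)^++\frac z{n^2}+\Big\|D-\frac y{\sqrt n}\Big\|^2 .
$$

It is jointly convex, with slopes in $[-8,8]$ in each demand. The choice $(0,4H)$ shows that $v\le H/3+4H/n^2$.

Let $Z_t$ be $\sqrt n$ times the stage-$t$ sample mean, and let $y^\circ$ be the projection of $Z$ onto $[-1,1]^H$. Up to a constant, the empirical mean of the last cost term is $\|y-Z\|^2/n$. Comparing the SAA solution $(\hat y,\hat z)$ with $(y^\circ,4H)$ gives $\|\hat y-Z\|^2\le\|y^\circ-Z\|^2+4H/n$. Since $y_t^\circ Z_t\ge(y_t^\circ)^2$, this implies

$$
2\langle\hat y,Z\rangle\ge\|y^\circ\|^2-4H/n .
$$

We have $\mathbb EZ_t^2=1/3$, $\mathbb EZ_t^4\le1/3$ and $\min(s,1)\ge s-s^2/4$. Hence $\mathbb E\|y^\circ\|^2\ge H/4$.

Put $Y=\|D-\hat y\|^2$. Empirical second moments are unbiased, so

$$
\mathbb E\,[E_{\mathbf P}Y-E_{\hat{\mathbf P}}Y]=\frac{2\,\mathbb E\langle\hat y,Z\rangle}{\sqrt n}\ge\frac H{\sqrt n}\Big(\frac14-\frac4n\Big).
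$$

By optimality in $z$, either $\hat z=0$ or the event $Y\ge\hat z$ has probability at least $n^{-2}$ under $\hat{\mathbf P}$. Under $\hat{\mathbf P}$, the variable $Y$ is a sum of $H$ independent terms in $[0,4]$. Hoeffding's inequality therefore gives $\hat z\le E_{\hat{\mathbf P}}Y+4\sqrt{H\ln n}$.

The true cost of SAA is at least $E_{\mathbf P}Y-\hat z+H/3$. So its expected gap is at least

$$
\frac H{\sqrt n}\Big(\frac14-\frac4n\Big)-4\sqrt{H\ln n}-\frac{4H}{n^2}\ge\frac H{8\sqrt n}.\qquad∎
$$

*Proof of Theorem 4.* **Upper bound.** Steps 1–4 of Theorem 1 apply to vector demands under any couplings that satisfy (4). So it suffices to prove (4) with $\delta=12kLs^2$ whenever $\|D-\hat D\|_1\le s$ almost surely.

Extend $f$ to a convex $L$-Lipschitz function on $\mathbb R^k$. Convexity along the line through $D$ and $\hat D$ gives

$$
(1-\lambda)f(\hat D)+\lambda f(D)-f\big((1-\lambda)\hat D+\lambda D\big)\le\lambda\big[f(D)-2f(\hat D)+f(2\hat D-D)\big].
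$$

Subtract from $f$ an affine function supporting it at $D$. This leaves the bracket unchanged and makes $f\ge0=f(D)$. The point $2\hat D-D$ lies in the convex hull of the points $D\pm2se_i$. So the bracket is at most

$$
\sum_{i=1}^k\big[f(D+2se_i)+f(D-2se_i)-2f(D)\big].
$$

This sum is also unchanged by the subtraction. As a function of $D$, each summand has Lebesgue integral at most $8Ls^2$ over the cube. The density is at most $3/2$, which gives (4).

Now apply Lemma EC.3 at each stage, taking $s=k$ on the exceptional event.

**Lower bound.** Put $m=\lceil(2n)^{1/k}\rceil$ and split the cube into $m^k$ equal cubes. Their inscribed balls $B_j$ have centers $a_j$, radius $s=1/(2m)$ and volume $\nu\le1/(2n)$. For a decision $y\in[0,1]^{m^k}$, let

$$
c(y,d)=\|d\|^2+\max_j\big(s^2y_j-\|d-a_j\|^2\big)^++\frac{\nu s^2}4\sum_j(1-y_j).
$$

The first two terms together are the maximum of $\|d\|^2$ and of functions affine in $(y,d)$. So $c$ is jointly convex and $2\sqrt k$-Lipschitz in $d$.

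Draw independent uniform signs $\xi_j$. Let the density be $1+\xi_j/2$ on the ball concentric with $B_j$ of volume $\nu/2$. Let it be $1-\xi_j/2$ on the rest of $B_j$, and 1 outside the balls.

The balls have disjoint interiors. Hence, up to a term independent of $y$, the expected cost is $\nu s^2\sum_j\varphi_{\xi_j}(y_j)$. The functions $\varphi_\pm$ are strictly convex, depend only on $k$, and satisfy

$$
\varphi_\pm'(y)=(1\pm\tfrac12)\,y^{k/2}-\tfrac14\qquad\text{when }y^{k/2}\le\tfrac12 .
$$

Their minimizers satisfy $y^{k/2}=1/6$ and $y^{k/2}=1/2$, so they differ. Therefore

$$
\chi_k:=\min(\varphi_++\varphi_-)-\min\varphi_+-\min\varphi_->0 .
$$

With probability $(1-\nu)^n\ge\frac12$, no sample falls in $B_j$, and then $\xi_j$ remains uniform given the data. The average gap of every rule is thus at least $m^k\nu s^2\chi_k/4$. The product $m^k\nu$ depends only on $k$, and $s^2$ is of order $n^{-2/k}$. Multiplying the cost by $L/(2\sqrt k)$ completes the proof. ∎
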